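# Complexity Results on Training Oversized Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Vitter proved that the two-node cascade net is hard to train, and they observed that surplus nodes, or "play," can make other training problems easier. We ask whether any amount of play makes cascade nets easy to train. For real inputs the answer is no. Let $F$ be any piecewise-linear architecture on $\mathbb R^n$ that can compute all $k$-cascade nets, or all intersections of $k$ halfspaces. It may have any size and depth, and any hardwired or shared weights. Our main result shows that deciding whether $F$ can fit $m$ examples takes time $m^{\Omega(kn)}$ for $2\le k\le n/2$, under the Exponential Time Hypothesis. For $k=2$ it takes time $m^{n-2-o(1)}$ under the strong form of the hypothesis. The $k$-cascade itself can be trained in time $m^{(k-1)(n+1)}$, so the first exponent is optimal up to a constant factor and the second up to an additive 3.

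We also locate the places where play does help. One fixed architecture can be fitted in nearly linear time to every sample that comes from a $k$-cascade, although by the main result it is hard to train on samples from its own functions. For unions of isothetic rectangles, play removes the hardness altogether.

## 1 Introduction

When a neural net is hard to train, a common remedy is to use a larger one. Lin and Vitter [1991], building on Judd [1988] and Blum and Rivest [1988], examined both the difficulty and the remedy. They proved that training the 2-cascade net is $\mathcal{NP}$-complete. They also introduced *modular* architectures, in which some nodes are hardwired, and showed that a hard training problem for unions of rectangles gives way to a polynomial-time *Occam net finder* when the net has some play.

These two kinds of result concern different tasks. A training algorithm must decide whether the architecture can fit an arbitrary sample. An Occam net finder need only succeed on samples from the original, smaller concept class. This suggests a question:

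> Can a hard architecture be enlarged to one whose own training problem is easy? In particular, is there any architecture at all that computes the cascade nets and can be trained quickly?

Hardwired modules can carry out arbitrary Boolean computations, so a negative answer cannot rely on the layout of the net.

In Section 2 we define piecewise-linear architectures, which include modular threshold nets and ReLU nets, and a geometric property called flexibility. Every architecture that computes the $k$-cascade nets is $k$-flexible. In Section 3 we prove that a bounded number of examples can use up all the play in a $k$-flexible architecture. What remains behaves like a two-layer net with exactly $k$ free hidden units. This step needs no complexity assumption.

Our main result is in Section 4: every $k$-flexible architecture is nearly as slow to train as the $k$-cascade is by exhaustive search. The same method shows that every modular threshold architecture for single hyperplanes is hard to train, even though that concept class can be fitted by Gaussian elimination. In Section 5 we give two positive results, obtained by known techniques, that delimit the main one. The appendix contains the proof of a geometric lemma.

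## 2 The Neural Net Training Model

All nets in this paper have $n$ real inputs and one binary output. A *$k$-cascade* has threshold nodes $N_1,\dots,N_k$. Each node reads all the inputs, $N_{i+1}$ also reads $N_i$, and $N_k$ is the output.

**Definition 1** A function on $\mathbb R^n$ is *$Q$-polyhedral* if its value is determined by the signs of $Q$ affine functions. The zero sets of the nonconstant ones are its *walls*.

**Definition 2** A *piecewise-linear architecture* $F$ consists of a table $\Gamma:\{-,0,+\}^Q\to\{0,1\}$ and polynomials $q_1,\dots,q_Q$ in $(w,x)\in\mathbb R^p\times\mathbb R^n$. The polynomials have rational coefficients and degree at most 1 in $x$. The weights $w$ give the function
$$f_w(x)=\Gamma\bigl(\operatorname{sgn}q_1(w,x),\dots,\operatorname{sgn}q_Q(w,x)\bigr),$$
and $Comp(F)=\{f_w\mid w\in\mathbb R^p\}$.

Every feedforward net of threshold, ReLU, and maximum nodes with a thresholded output has this form: list the comparisons made at each node, once for each activation pattern of the earlier nodes. Weights may be shared, or hardwired to rational values. The *modular threshold architectures* of Lin and Vitter are the special case in which each node is a threshold unit that is either hardwired or entirely free. From now on, "architecture" means piecewise-linear architecture.

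$F$-TRAINING
*Instance:* A set $S$ of $m$ labeled examples with rational coordinates.
*Question:* Does $Comp(F)$ contain a function consistent with $S$?

We say that $F$ *can be trained in time $m^c$* if this problem can be solved in time $m^c$ times a polynomial in the bit length of the coordinates. Both the algorithm and the polynomial may depend arbitrarily on $F$.

Fix $k<n$, let $r=n-k$, and write $x=(y,z)$ with $y\in\mathbb R^k$ and $z\in\mathbb R^r$. Let $\mathcal D$ be the space of affine maps $\delta:\mathbb R^r\to\mathbb R^k$, with the norm
$$\|\delta\|=\max\{\|\delta(z)\|_\infty\mid z\in[-1,1]^r\}.$$

**Definition 3** A function $\Psi$ on $\{\pm1\}^k$ is *full* if $\sum_s s_1\cdots s_k\Psi(s)\ne0$. Let $\varphi$ be a polyhedral function on $\mathbb R^k$. Its *pattern* at a point $y$, in a basis $v_1,\dots,v_k$, is
$$\Psi(s)=\lim_{\lambda\downarrow0}\varphi\bigl(y+s_1\lambda v_1+s_2\lambda^2v_2+\dots+s_k\lambda^kv_k\bigr).\tag{1}$$
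We call $y$ a *vertex* of $\varphi$ if some pattern at $y$ is full.

This is a version of the algebraic vertices of Akopyan, Bárány, and Robins [2017].

**Definition 4** A map $\delta\in\mathcal D$ is a *corner* of $f$ if $\delta(z)$ is a vertex of the slice $f(\cdot,z)$ for all $z$ in some nonempty open set. An architecture is *$k$-flexible* if the corners of its functions, taken together, have nonempty interior in $\mathcal D$.

We shall use the following observation several times. Along the curve in (1), the limiting sign of an affine function is either independent of $s$ or equal to $\pm s_i$, where $v_i$ is the first basis vector on which its linear part is nonzero. A full pattern depends on every $s_i$. Hence a vertex is the only common zero of some $k$ of the defining functions. In particular, a $Q$-polyhedral function has at most $2^Q$ corners.

Every $\delta$ is a corner of the intersection of the halfspaces $y_i\ge\delta_i(z)$, with pattern AND. Near the graph of $\delta$, the same function is computed by the cascade
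$$N_1=[y_1\ge\delta_1(z)],\qquad N_{i+1}=[y_{i+1}-\delta_{i+1}(z)+N_i\ge1].$$
So an architecture is $k$-flexible if it computes all intersections of $k$ halfspaces or all $k$-cascade nets.

## 3 Flexible Architectures and Two-Layer Nets

For particular layouts, it is known how to keep surplus nodes busy with extra examples. Froese and Hertrich [2023], for instance, describe this for two-layer nets. In this section we do it without knowing the layout.

Given $\Psi:\{\pm1\}^k\to\{0,1\}$, each $\delta\in\mathcal D$ defines the two-layer net $\Psi(\operatorname{sgn}(y-\delta(z)))$. Fix a margin $\gamma>0$. We say that $\delta$ is *$\gamma$-clear* of $(y,z)$ if $|y_i-\delta_i(z)|\ge\gamma$ for all $i$. The map $\delta$ *weakly fits* a sample $T$ if its net is correct on every example of which it is $\gamma$-clear. It *strongly fits* $T$ if, in addition, it is $\gamma$-clear of every example.

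**Theorem 1** *Let $F$ be $k$-flexible. There are a full $\Psi:\{\pm1\}^k\to\{0,1\}$ and constants $c_0,\gamma_0>0$ with the following property. From a rational sample $T$ in $[-1,1]^n$ and a rational margin $\gamma\le\gamma_0$, we can construct a sample $S$ such that:*

1. *If some $\delta$ with $\|\delta\|\le c_0$ strongly fits $T$, then some function in $Comp(F)$ is consistent with $S$.*
2. *If some function in $Comp(F)$ is consistent with $S$, then some $\delta$ with $\|\delta\|\le1/2$ weakly fits $T$.*

*The sample $S$ has $O(|T|+1)$ examples, with coordinates of $O(\log(1/\gamma))$ bits. Each example is computed in time polynomial in the bit length of $\gamma$ and of a point of $T$.*

*Proof:* We need two lemmas. The first says that a bounded number of examples can force a corner. It is proved in the appendix.

**Lemma 1** *There are $\beta>0$ and $C\ge1$, depending only on $Q$, $n$, and $k$, with the following property. Let $\Psi$ be a full Boolean function. Let $G\subseteq[-1,1]^n$ avoid the hyperplanes $y_i=0$ and meet every ball of radius $\beta$ contained in the cube. Then every $Q$-polyhedral function that agrees with $\Psi(\operatorname{sgn}y)$ on $G$ has a corner of norm at most $C$.*

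The second lemma uses up the play. For a Boolean polyhedral function $f$, let $\partial f$ be the set of points every neighborhood of which contains a ball where $f=0$ and a ball where $f=1$. This set is a finite union of $(n-1)$-dimensional polyhedra. Each of them lies in a wall, which we call *visible*. Off its walls, $f$ is determined by the sides of the visible walls. We say that $f$ *realizes* $u=(\delta,x_1,\dots,x_d)$ if $\delta$ is a corner of $f$ and every $x_i$ lies in $\partial f$.

We use the following facts from [Bochnak, Coste, and Roy 1998].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic set with empty interior has lower dimension and lies in the zero set of a nonzero polynomial. Dimensions add along fibers of constant dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic family of finite sets over a ball is, over a smaller ball, a finite union of graphs of semialgebraic maps.
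- A semialgebraic map on a ball is analytic on a smaller ball.

All of these constructions can be carried out over the real algebraic numbers.

**Lemma 2** *There are an integer $d\ge0$, an open ball $U\subseteq\mathcal D\times(\mathbb R^n)^d$, and a table $\chi:\{\pm1\}^t\to\{0,1\}$, together with weights $w(u)$ and nonconstant affine functions $\ell_1^u,\dots,\ell_t^u$ for $u\in U$, with the properties below. The weights and affine functions are analytic and semialgebraic in $u$, and are defined over the real algebraic numbers.*

*(a) The function $f_{w(u)}$ realizes $u$ and equals $\chi(\operatorname{sgn}\ell_1^u,\dots,\operatorname{sgn}\ell_t^u)$ almost everywhere.*

*(b) If any $g\in Comp(F)$ realizes $u\in U$, then each visible wall of $g$ is the zero set of some $\ell_j^u$.*

*(c) Each $\ell_j^u$ vanishes on the graph of $\delta$ either for all $u=(\delta,\dots)\in U$ or for none. Each $q_j(w(u),\cdot)$ is identically zero either for all $u\in U$ or for none.*

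*Proof:* Let $\Sigma_d$ be the semialgebraic set of tuples $(\delta,x_1,\dots,x_d)$ realized by functions in $Comp(F)$. By flexibility, $\Sigma_0$ has nonempty interior. Each $f_w$ has finitely many corners and a boundary of dimension at most $n-1$, so
$$\dim\Sigma_d\le p+d(n-1).$$
Thus $\Sigma_d$ has empty interior when $d>p$. Choose $d$ such that $\Sigma_d$ has nonempty interior and $\Sigma_{d+1}$ does not.

For $u\in\Sigma_d$, let $B(u)=\{x\mid(u,x)\in\Sigma_{d+1}\}$. This is the union of $\partial g$ over *all* $g\in Comp(F)$ that realize $u$. Since $\Sigma_{d+1}$ has empty interior, there is a ball $U\subseteq\Sigma_d$ on which $\dim B(u)<n$. For such $u$, the set $B(u)$ lies in the zero set of a nonzero polynomial. It therefore contains $(n-1)$-dimensional pieces of only finitely many hyperplanes.

The affine functions with unit gradient that define these hyperplanes form a semialgebraic family of finite sets. After shrinking $U$, we can list them as $\ell_1^u,\dots,\ell_t^u$. This gives (b).

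By (b), each function realizing $u$ equals some table of the signs of the $\ell_j^u$ almost everywhere. There are finitely many tables, so one table $\chi$ is available throughout a smaller ball. A semialgebraic selection gives $w(u)$ and (a). Shrinking $U$ finitely many more times gives analyticity and (c). □

*Continuation of the Proof of Theorem 1.* Implied constants below depend on $F$ but not on $T$ or $\gamma$, and $\gamma_0$ is taken sufficiently small.

*Coordinates.* Fix a rational $u_0=(\delta_0,x_1,\dots,x_d)\in U$, and let $f_0=f_{w(u_0)}$. Let $J$ be the set of $j$ for which $\ell_j^u$ vanishes on the graph of $\delta$. Choose a rational $z_0$ such that:

- $\delta_0(z_0)$ is a vertex of $f_0(\cdot,z_0)$;
- no wall of $f_0$ contains the slice $z=z_0$;
- no $\ell_j^{u_0}$ with $j\notin J$ vanishes at $(\delta_0(z_0),z_0)$.

The first condition holds on an open set, and the other two exclude finitely many proper affine subspaces. Choose an algebraic basis in which the pattern at this vertex is full, and call that pattern $\Psi$.

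A change of coordinates $(y,z)\mapsto(A(y-\delta_0(z)),\,a(z-z_0))$ takes slices to slices and corners to corners. Using such a change with algebraic coefficients, we arrange that $\delta_0=0$, that $z_0=0$, and that the chosen basis is a positive multiple of the standard one. By magnifying enough and shrinking $U$ around $u_0$, we also arrange that each $\ell_j^u$ with $j\notin J$ has one fixed sign on $[-2,2]^n$. For $j\in J$ we can write
$$\ell_j^u(y,z)=a_j(u)\cdot(y-\delta(z)),\qquad a_j(u)\ne0.$$

Put
$$\lambda=\gamma^2,\qquad\varepsilon=\lambda^k,\qquad\Lambda=\varepsilon\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^k).$$
Suppose that $u=(\Lambda\delta,x_1',\dots,x_d')$ is within $O(\varepsilon)$ of $u_0$, that $\|\delta\|\le1/2$, and that $\delta$ is $(\gamma/2)$-clear of $(y,z)\in[-2,2]^n$. For $j\in J$ we have
$$\ell_j^u(\Lambda y,z)=\varepsilon\sum_{h=1}^k\lambda^h a_{j,h}(u)\bigl(y_h-\delta_h(z)\bigr).$$
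Let $i$ be the first index with $a_{j,i}(u_0)\ne0$. The $i$th term of the sum has magnitude $\Omega(\gamma\lambda^i)$. The later terms are $O(\lambda^{i+1})$. So are the earlier ones, because there $a_{j,h}(u)=O(\lambda^k)$. Hence the $i$th term determines the sign, and
$$\bigl(\operatorname{sgn}\ell_j^u(\Lambda y,z)\bigr)_{j\le t}=\pi\bigl(\operatorname{sgn}(y-\delta(z))\bigr)\tag{2}$$
for a fixed map $\pi:\{\pm1\}^k\to\{\pm1\}^t$.

The vector $\pi(s)$ is also the sign vector of the $\ell_j^{u_0}$ along the curve that defines $\Psi(s)$. That curve eventually avoids the walls of $f_0$, so
$$\chi(\pi(s))=\Psi(s).\tag{3}$$

*The sample.* Take $\beta$ and $C$ from Lemma 1. Fix a finite rational set $G$ in the open cube that avoids the hyperplanes $y_i=0$ and comes within $\beta/2$ of every point of the cube. Let
$$G'=\{(y/(2C),z)\mid(y,z)\in G\},$$
and let $c_0\le1/4$ be half the smallest $|y_i|$ occurring in $G'$. Form $T^+$ by adding to $T$ the points of $G'$ and the points $(s,0)$ for $s\in\{\pm1\}^k$. Each added point $(y,z)$ gets the label $\Psi(\operatorname{sgn}y)$.

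We define two kinds of labeled open regions.

1. *Boxes.* Around each point of $T^+$ take the box of radius $\gamma/8$, with that point's label, and map it by $(y,z)\mapsto(\Lambda y,z)$.
2. *Pins.* Near $x_i$, the function $f_0$ and the signs of the $\ell_j^{u_0}$ are constant on open rays from $x_i$. Since $x_i\in\partial f_0$, there are fixed balls $B_i^0,B_i^1$ such that, on $x_i+\varepsilon B_i^b$, we have $f_0=b$ and $|\ell_j^{u_0}|=\Omega(\varepsilon)$ for all $j$. This region gets the label $b$.

From each region we put $Qn+1$ points into $S$. They are to be rational in the original coordinates, with no $n+1$ of them on a hyperplane and none on a wall of $f_0$. To find them, take $2Qn+1$ points on a small translated moment curve and discard those on walls of $f_0$. Every region contains a ball of radius $\gamma^{O(1)}$, and only finitely many fixed algebraic constants are involved. The stated bounds on size and time follow.

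*Part 1.* Suppose that $\|\delta\|\le c_0$ and that $\delta$ strongly fits $T$. Then it strongly fits $T^+$. Consider the nonempty open set of tuples $u=(\Lambda\delta',x_1',\dots,x_d')$ with
$$\|\delta'-\delta\|<\gamma/8,\qquad\|x_i'-x_i\|<\varepsilon\lambda.$$
These tuples are within $O(\varepsilon\lambda)$ of $u_0$.

Let $x\in S$. If $q_j(w(u_0),\cdot)$ is not identically zero, then $u\mapsto q_j(w(u),x)$ is analytic on $U$ and nonzero at $u_0$. Its zero set therefore has measure zero. By (c), we can choose $u$ in our open set so that no point of $S$ lies on a wall of $f_{w(u)}$.

On the pins, each $\ell_j^u$ differs from $\ell_j^{u_0}$ by $O(\varepsilon\lambda)$ and so keeps its sign. By (a), $f_{w(u)}$ is correct on the examples there. On each box, before it is mapped, every coordinate of $y-\delta'(z)$ differs by less than $\gamma/2$ from the same coordinate of $y-\delta(z)$ at the center. By (a), (2), and (3), $f_{w(u)}$ is correct on those examples too.

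*Part 2.* Suppose that $g\in Comp(F)$ is consistent with $S$. Each region contains an example that is off all walls of $g$; call such an example *good*. The segment joining good examples from the two pins at $x_i$ contains a point $x_i'\in\partial g$, and $\|x_i'-x_i\|=O(\varepsilon)$.

Apply Lemma 1 to the function $g(\Lambda y/(2C),z)$, using the examples that came from $G'$. It follows that $g$ has a corner $\Lambda\delta$ with $\|\delta\|\le1/2$. Thus $g$ realizes $u=(\Lambda\delta,x_1',\dots,x_d')$. This tuple is within $O(\varepsilon)$ of $u_0$, so it lies in $U$.

By (b), there is a table $\chi'$ of the signs of the $\ell_j^u$ that gives the value of $g$ off its walls. The good examples in the boxes at $(s,0)$, together with (2), show that $\chi'(\pi(s))=\Psi(s)$ for all $s$. Now take any $(y,z)\in T$ of which $\delta$ is $\gamma$-clear. Applying (2) to a good example in its box shows that its label is $\Psi(\operatorname{sgn}(y-\delta(z)))$. So $\delta$ weakly fits $T$. □

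## 4 Cascade Neural Nets and the Cost of Training

Megiddo [1988] proved that separation by two hyperplanes is $\mathcal{NP}$-complete. Giannopoulos, Knauer, and Rote [2009] showed that it requires time $m^{\Omega(n)}$ under the Exponential Time Hypothesis. Froese, Hertrich, and Niedermeier [2022] and Froese and Hertrich [2023] obtained such bounds for two-layer ReLU and threshold nets. These results concern specified architectures. Khot and Saket [2011] showed hardness of learning intersections of two halfspaces by arbitrary functions of halfspaces, with the number of halfspaces held constant as $n$ grows. In this section we allow any layout, and any size relative to $n$.

The *Exponential Time Hypothesis* (ETH) states that, for some $\theta>0$, 3-SAT on $V$ variables cannot be solved in time $O(2^{\theta V})$. It implies the same statement, for another $\theta$, with $V$ replaced by the number of clauses [Impagliazzo, Paturi, and Zane 2001]. The strong form (SETH) states that for each $\eta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\eta)V})$ [Impagliazzo and Paturi 2001].

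For comparison, the $k$-cascade can be trained in time $m^{(k-1)(n+1)}$. Enumerate the $O(m^n)$ behaviors of $N_1$ on the sample, and the $O(m^{n+1})$ behaviors of each later hidden node [Edelsbrunner, O'Rourke, and Seidel 1986]. Then find the output node by linear programming in $O(m)$ operations [Megiddo 1984]. Our main result says that no larger architecture does much better.

**Theorem 2** *Let $F$ be a $k$-flexible architecture on $\mathbb R^n$. In particular, $F$ may be any architecture that computes all $k$-cascade nets or all intersections of $k$ halfspaces.*

1. *Assume SETH. If $k=2$ and $n\ge4$, then $F$ cannot be trained in time $m^{n-2-\eta}$ for any $\eta>0$.*
2. *Assume ETH. If $2\le k\le n/2$, then $F$ cannot be trained in time $m^{\kappa kn}$, where $\kappa>0$ is a constant independent of $F$, $k$, and $n$.*

*Proof:* Take $\Psi$ and $c_0$ from Theorem 1. We know nothing about $\Psi$ except that it is full, so we first show that this is enough to impose useful constraints.

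Let $M$ be a large integer. Put $h=1/M$ and $\gamma=h/30$, and write
$$\delta_a(z)=\delta_a(0)+h\,\alpha_a\cdot z.$$
A *test* is a tuple $(a,b,z,I)$ with $a\ne b$, a rational $z\in[-1,1]^r$, and $I\subseteq\mathbb Z$.

**Lemma 3** *There are signs $s_{ab}$, depending only on $\Psi$, such that any nonempty list of tests can be turned into a sample $T$, with $O(M)$ examples per test, having the following properties for all $\delta$ with $\|\delta\|\le1/2$.*

1. *If $\delta(0)=0$ and $\alpha_a\cdot z=s_{ab}\,\alpha_b\cdot z\in I$ for every test, then $\delta$ strongly fits $T$.*
2. *If $\delta$ weakly fits $T$, then for every test, both $\alpha_a\cdot z$ and $s_{ab}\,\alpha_b\cdot z$ are at distance less than 1 from a common member of $I$.*

*Proof:* For any set of arguments of $\Psi$, some setting of the other arguments leaves a full function. This is because the alternating sum of $\Psi$ is a signed sum of the alternating sums of the restrictions. An example imposes such a setting by taking the corresponding coordinates of $y$ to be $\pm1$.

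A full function of one argument is nonconstant. So two examples with $z=0$ and $y_a=\pm\gamma$ can demand $-\gamma<\delta_a(0)<\gamma$. We include them for every $a$. They are strongly fitted when $\delta(0)=0$, and a weak fit gives $|\delta_a(0)|<2\gamma$.

A full Boolean function of two arguments is an AND or an XOR, up to negations. It therefore has an input $(\sigma_a,\sigma_b)$ whose value differs from the common value at the two neighboring inputs. We use that common value as the label of the examples below. Put
$$s_{ab}=-\sigma_a\sigma_b,\qquad A=\sigma_a\,\alpha_a\cdot z,\qquad B=-\sigma_b\,\alpha_b\cdot z.$$
Let $E^+(\mu,\nu)$ be the example at $z$ with $y_a=\sigma_ah\mu$ and $y_b=-\sigma_bh\nu$. Let $E^-(\mu,\nu)$ be obtained from it by negating $z$, $y_a$, and $y_b$. When $\delta(0)=0$, the forbidden input $(\sigma_a,\sigma_b)$ occurs

- at $E^+(\mu,\nu)$ exactly when $A<\mu$ and $B>\nu$;
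- at $E^-(\mu,\nu)$ exactly when $A>\mu$ and $B<\nu$.

For each integer $t$ with $|t|<M$, include $E^+(t+\frac12,t+\frac12)$ and $E^-(t+\frac12,t+\frac12)$. If $t\notin\sigma_aI$, include $E^+(t+\frac34,t-\frac34)$ as well.

Suppose $\delta(0)=0$ and $A=B\in\sigma_aI$. At each of these examples exactly one of the two inequalities holds, and both comparisons have slack at least $1/4$. The input is then a neighbor of the forbidden one, which proves the first property.

Under a weak fit, no included example has both of its inequalities holding with slack $1/10$, since $h/10=3\gamma$. We have $|A|,|B|\le M/2$. Let $t$ be an integer nearest to $(A+B)/2$. If $\max(A,B)\ge t+0.6$, then $\min(A,B)\le t+0.4$, which an example at $t+\frac12$ forbids. Symmetrically, $\min(A,B)>t-0.6$. Thus $A$ and $B$ are both within $0.6$ of $t$. The example $E^+(t+\frac34,t-\frac34)$ would forbid this, so $t\in\sigma_aI$. □

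*Continuation of the Proof of Theorem 2.*

*Integer constraints.* Let $K\le k/2$, and let $L\ge4$ be an integer. We simulate $K$ *registers* $X_1,\dots,X_K\in\mathbb Z^r$ by the following tests, where $e_i$ is a standard basis vector.

- For all $a\le K$ and $i\le r$, use $(a,a+K,e_i,L\mathbb Z)$.
- To require $v\cdot X_a\in I$, where $v\in\mathbb Z^r$ and $\|v\|_1\le L/4$, use $(a,a+K,4v/L,4I)$.
- To require $X_{a,i}=s_{ab}X_{b,i}$, where $a<b\le K$, use $(a,b,e_i,L\mathbb Z)$.

Suppose the requirements have an integer solution with entries of magnitude at most $N$. Set $\alpha_a=LX_a$ and $\alpha_{a+K}=s_{a,a+K}LX_a$, and set $\delta(0)$ and the remaining vectors to zero. This is a strong fit, and $\|\delta\|\le c_0$ if $M\ge rLN/c_0$.

Conversely, take a weak fit with $\|\delta\|\le1/2$. The first tests give integer vectors $X_a$ with $\|\alpha_a-LX_a\|_\infty<1$. A test of the second kind gives $|4v\cdot X_a-4t|<2$ for some $t\in I$, so $v\cdot X_a=t$. A test of the third kind puts $LX_{a,i}$ and $s_{ab}LX_{b,i}$ within 2 of the same multiple of $L$, so they are equal. Hence the requirements have an integer solution.

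*Boolean constraints.* We use a Chinese remainder encoding, an idea that goes back at least to Stockmeyer and Meyer [1973]. Suppose there are $O(R)$ Boolean variables and polynomially many constraints, each on at most a constant number $q$ of variables. Suppose the variables are divided into *words* of at most $W=O(R)$ variables.

Cut each word into *bytes* of at most $b=\lceil2\log_2R\rceil$ variables, using at most $\lceil W/b\rceil$ bytes. Give every byte its own prime between $2^b$ and $2^{b+1}$; for large $R$ there are enough primes. An integer $X$ represents an assignment to a word: the byte with prime $\rho$ is read from the low-order bits of $X\bmod\rho$. Every assignment to a word is represented by a nonnegative integer below
$$N=2^{(b+1)\lceil W/b\rceil}=2^{W+o(R)}.$$

Consider a constraint whose words are all stored in coordinates of one register $X_a$, possibly with known sign changes. Let its bytes have primes $\rho_j$ and be stored in coordinates $i_j$. Put
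$$P=\prod_j\rho_j,\qquad v=\sum_j(P/\rho_j)\,e_{i_j}.$$
Then $v\cdot X_a\equiv(P/\rho_j)X_{a,i_j}\pmod{\rho_j}$, so $v\cdot X_a$ determines all these bytes. The constraint therefore has the form $v\cdot X_a\in I$ for an easily decided set $I$. We can take $L=R^{O(1)}$.

Take $M=\lceil rLN/c_0\rceil$, and apply Lemma 3 and Theorem 1. In time $2^{W+o(R)}$ we obtain an instance of $F$-TRAINING with
$$m\le2^{W+o(R)}\tag{4}$$
and coordinates of $O(R)$ bits. Its answer is yes exactly when the Boolean constraints are satisfiable. It remains to arrange the words in registers.

*Part 1.* Take a $q$-SAT formula on $R$ variables. Use one register, holding $r=n-2$ words of at most $\lceil R/r\rceil$ variables each. We may assume $\eta<1$. By (4), training in time $m^{r-\eta}$ would solve $q$-SAT in time $2^{(1-\eta/r)R+o(R)}$ for every $q$. This contradicts SETH.

*Part 2.* We take $\kappa<1/32$. Since the examples must be read, we may assume $\kappa kn\ge1$. This implies $n\ge8$. Let $K=\lceil k/8\rceil$. Then $K\le k/2$, $K\le r/4$, and $Kr\ge kn/16$.

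Take a 3-SAT formula with $R$ clauses. Give each occurrence of a variable its own copy $o_j$, and chain the copies by constraints $t_{j-1}=o_j=t_j$ with new variables $t_j$. There are now at most $4R$ constraints, each on at most three variables, and every variable occurs in at most two of them.

Distribute the constraints evenly among the $K$ registers. Each register then needs at most $3\lceil4R/K\rceil$ variables. Group the variables according to the set of one or two registers that need them, so that each register needs at most $K$ groups. Cut each group into as few words as possible of size at most
$$W=\bigl\lceil12\lceil4R/K\rceil/r\bigr\rceil\le768R/(kn)+O(1).$$
Each register needs at most $K+r/4\le r/2$ words. A word therefore shares a register with fewer than $r$ other words. We can greedily give each word a coordinate $i\le r$ that is used by no other word in its registers.

If a word is needed by registers $a<b$, read it from $X_{a,i}$ in the first and from $s_{ab}X_{b,i}$ in the second, and require these to be equal. By (4), training in time $m^{\kappa kn}$ would solve 3-SAT in time $2^{768\kappa R+o(R)}$. This contradicts ETH once $\kappa<\theta/768$. □

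**Corollary 1** *Assume ETH. For each $n$, let $F_n$ be an architecture of any size that computes all 2-cascade nets on $\mathbb R^n$. No algorithm solves $F_n$-TRAINING for all $n$ in time polynomial in the length of the sample and the size of $F_n$.*

*Proof:* Fix a large $n$ such that $2\kappa n$ exceeds the degree of the polynomial, and apply Theorem 2. □

Flexibility can be forced even by concepts that have no corners. Consider the class of hyperplanes, each regarded as the set of its points. A sample is consistent with this class exactly when the affine hull of its positive examples is a proper subspace that contains no negative example. This can be checked in linear time for fixed $n$.

**Corollary 2** *Let $n\ge4$. Every modular threshold architecture that computes all hyperplanes in $\mathbb R^n$ is 2-flexible. Under SETH it cannot be trained in time $m^{n-2-\eta}$ for any $\eta>0$.*

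*Proof:* Choose a hyperplane $H=\{\ell=0\}$ whose normal has no zero entry and is not parallel to the nonzero input weights of any hardwired node. Take a net that computes $H$. Call a node *parallel* if its input weights are $\mu\nabla\ell$ for some $\mu\ne0$. Parallel nodes are free and read all the inputs.

Choose $x_0\in H$ on no wall other than $H$. Near $x_0$, and for each setting of its predecessors, a node is either constant, or is parallel and computes $[\mu\ell\ge0]$.

Let $\ell_1$ and $\ell_2$ be affine functions close to $\ell$. In each parallel node replace $\mu\ell$ by $\mu\ell_1$ if $\mu>0$, and by $\mu\ell_2$ if $\mu<0$. On a fixed neighborhood of $x_0$, the net now computes $\Phi([\ell_1\ge0],[\ell_2\le0])$ for a fixed Boolean function $\Phi$. Taking $\ell_1=\ell_2=\ell$ shows that $\Phi(1,1)=1$ and $\Phi(1,0)=\Phi(0,1)=0$. So the alternating sum of $\Phi$ is nonzero.

Write $\ell=v\cdot(y-\delta_0(z))$, where the graph of $\delta_0$ contains $x_0$. Fix $v'$ close to $v$ but not parallel to it. For every $\delta$ near $\delta_0$, the choice
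$$\ell_1=v\cdot(y-\delta(z)),\qquad\ell_2=v'\cdot(y-\delta(z))$$
makes $\delta$ a corner, as seen in the basis dual to $v,v'$. □

## 5 Occam Nets and Trainable Architectures

One might try to prove Theorem 2 by showing that it is hard to distinguish samples consistent with a $k$-cascade from samples that $F$ cannot fit. For a suitable $F$, however, that distinction is easy. The next theorem combines the reweighting method of Clarkson [1995] with the sparsification used by Moran and Yehudayoff [2016].

**Theorem 3** *For fixed $n$ and $k\ge2$, there is a modular threshold architecture of size $O(kn\log k)$ that can be fitted to any $m$ examples consistent with a $k$-cascade, using $O(m\log m)$ expected arithmetic operations.*

*Proof:* Start with weight 1 on every example. In each round, draw a sample of constant size according to the weights, and fit a $k$-cascade to it. With probability at least $1/2$, the weighted error of this cascade is at most $1/10$ [Blumer et al 1989]. Repeat until it is, and then double the weights of the misclassified examples.

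After $t=\lceil10\log_2m\rceil$ rounds the total weight is at most $m(1.1)^t$. So each example has been misclassified in at most $t/4$ rounds.

Any $D$ cascades are determined by fewer than $2kD$ affine functions. For $D\ge n$, they therefore show at most $O(kD/n)^n$ patterns of errors. It follows that the sets of rounds in which the individual examples are misclassified form a family of VC dimension $O(n\log k)$. By uniform convergence [Vapnik and Chervonenkis 1971], the majority of $O(n\log k)$ randomly chosen rounds is correct on all examples with probability at least $1/2$. Check this, and redraw if necessary. The architecture is a hardwired majority of that many free $k$-cascades. □

Theorem 2 applies to this architecture too. It quickly fits every sample from a $k$-cascade, but it is hard to train on samples from its own functions, and so is every architecture that contains it. Barto [2019] found an analogous phenomenon in constraint satisfaction: a tractable promise problem for which every intermediate finite-domain problem is $\mathcal{NP}$-hard.

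For the concept class that led Lin and Vitter to Occam nets, the answer to our question is yes. The algorithm is the standard dynamic program for decision trees.

**Theorem 4** *For fixed $n$, the unions of $s$ closed isothetic rectangles in $\mathbb R^n$ have a modular threshold architecture of size polynomial in $s$ that can be trained in time $m^{2n+1}$.*

*Proof:* Such a union is computed by a decision tree with at most $D=(2s+1)^n$ leaves and tests of the form $x_i\ge\theta$ or $x_i\le\theta$. Take $D$ free single-input nodes for each coordinate. Take polynomially many more free nodes with constant input, to serve as programmable bits. Hardwire a circuit that reads these bits as a tree with at most $D$ leaves over the single-input nodes, and evaluates it. Invalid encodings give 0. This architecture computes exactly the trees with at most $D$ leaves.

There are $O(m^{2n})$ boxes in the rank space of the sample. The least number of leaves needed for a box is 1 if its examples agree. Otherwise it is the minimum, over $O(m)$ coordinate cuts, of the sum of the values for the two parts. Compute these values, and compare the value for the whole sample with $D$. □

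## 6 Conclusions

Enlarging an architecture can make it much easier to fit the original concept class. For cascade nets with real inputs, our results show that it never produces an architecture whose own training problem is easy, assuming ETH. Once the sample is large enough, the surplus parameters can be pinned down while a free corner remains. The corners of isothetic rectangles cannot tilt, and for that class play does remove the hardness.

Our lower bounds concern real inputs and samples that are large relative to the architecture. They do not address Lin and Vitter's conjecture on $k$-cascades with Boolean inputs. It would be interesting to know whether Corollary 1 follows from $\mathcal P\ne\mathcal{NP}$ alone for architectures of polynomial size.

Piecewise linearity cannot simply be dropped. The functions $[\ell_1\ell_2\ge0]$, with $\ell_1$ and $\ell_2$ affine, form a 2-flexible architecture. Yet they are all quadratic threshold functions, and that larger class can be trained by linear programming, as Blum and Rivest [1988] noted in the Boolean setting. Whether an architecture with curved decision boundaries can compute all 2-cascade nets and be trained in time $m^{o(n)}$ remains open.

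## Appendix

We first describe the functions that have no vertex. Decompositions of this kind are due to Varchenko and Gel'fand [1987] and to Akopyan, Bárány, and Robins [2017]. We prove the local form that we need.

**Lemma 4** *Let $O\subseteq\mathbb R^k$ be nonempty, open, and convex. Let $\varphi$ be a real function that is constant on each cell into which finitely many walls cut $O$. If $\varphi$ has no vertex in $O$, then on these cells it equals a polynomial of degree at most $k-1$ in the indicators of the positive sides of the walls. For $k=0$ this means that $\varphi=0$.*

*Proof:* We use induction on $k$ and then on the number of distinct walls meeting $O$. The cases of $k=0$ and of no walls are immediate.

Let $H=\{\ell=0\}$ be a wall meeting $O$. Let $\varphi_H$ be the jump of $\varphi$ across $H$, from the negative side to the positive side. It is constant on the cells into which the other walls cut $O\cap H$. A full pattern of $\varphi_H$ would give a full pattern of $\varphi$, by appending to its basis a vector transverse to $H$. So $\varphi_H$ has no vertex in $O\cap H$. By induction it equals a polynomial $P$ of degree at most $k-2$ in the indicators of the other walls.

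The function $\varphi-[\ell>0]P$ has no jump across $H$. Each monomial of $[\ell>0]P$ involves at most $k-1$ walls, so all its patterns have alternating sum zero by the observation in Section 2. Thus $\varphi-[\ell>0]P$ has no vertex in $O$ and needs one wall fewer. The induction hypothesis applies to it. □

*Proof of Lemma 1:* Let $\varphi$ be $Q$-polyhedral on $\mathbb R^k$, with no vertex in $(-1,1)^k$. We first show that $\varphi$ differs from $\psi(y)=\Psi(\operatorname{sgn}y)$ on a subset of this cube whose volume is bounded below. We use a product of difference operators to remove translation-invariant summands, as in [Kari and Szabados 2020].

By Lemma 4, almost everywhere in the cube, $\varphi$ is a sum of $t=2^Q$ functions that each depend on at most $k-1$ linear forms. The $j$th of them is constant along some direction $u_j$. Put $\xi=3^{-t-1}$, and scale $u_j$ so that $\|u_j\|_\infty=3^j\xi$. Let $\Delta_u\varphi(y)=\varphi(y+u)-\varphi(y)$, and let
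$$\Delta=\Delta_{u_1}\cdots\Delta_{u_t}\,\Delta_{\xi e_1}\cdots\Delta_{\xi e_k}.$$
For $y\in(-\xi,0)^k$, all $2^{t+k}$ points used by $\Delta$ lie in the open cube. So $\Delta\varphi(y)=0$ for almost all such $y$.

On the other hand, $\Delta\psi(y)$ is a signed sum, over subsets $E\subseteq\{1,\dots,t\}$, of alternating sums of $\psi$ over the extreme points of the boxes
$$y+\sum_{j\in E}u_j+[0,\xi]^k.$$
If $E$ is nonempty, the shift has norm at least $3\xi$. The box then lies on one side of a coordinate hyperplane and contributes zero. The empty set contributes $\pm\sum_s s_1\cdots s_k\Psi(s)\ne0$.

Hence, for almost every $y\in(-\xi,0)^k$, the functions $\varphi$ and $\psi$ differ at one of $2^{t+k}$ fixed translates of $y$. They therefore differ on a set of volume at least $\tau=\xi^k2^{-t-k}$.

Now let $g$ be $Q$-polyhedral on $\mathbb R^n$ and agree with $\psi$ on $G$. Up to a null set, the part of the cube where they disagree is a union of at most $2^{Q+k}$ open convex cells. None of these cells contains a ball of radius $\beta$. The volume of a convex body is at most its inradius times its surface area, so each cell has volume at most $n2^n\beta$. Choose $\beta$ so that the total is less than $2^{r-1}\tau$.

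By Fubini's theorem, for a set of $z\in[-1,1]^r$ of volume at least $2^{r-1}$, the slice $g(\cdot,z)$ differs from $\psi$ on volume less than $\tau$. Each such slice has a vertex in $(-1,1)^k$.

By the observation in Section 2, every such vertex is $\delta(z)$ for one of at most $2^Q$ affine maps $\delta$. So one map $\delta$ supplies a vertex in $(-1,1)^k$ for a set of $z$ of volume at least $2^{r-1-Q}$. This set is semialgebraic, so it has nonempty interior, and $\delta$ is a corner of $g$.

Finally, the convex set $\{z\in[-1,1]^r\mid\|\delta(z)\|_\infty\le1\}$ has volume at least $2^{r-1-Q}$. It therefore contains a ball whose radius is bounded below in terms of $Q$ and $r$. An affine map bounded by 1 on such a ball has norm at most a constant $C$ depending only on $Q$ and $r$. □

## References

A. Akopyan, I. Bárány, and S. Robins [2017]. "Algebraic Vertices of Non-convex Polyhedra," *Advances in Mathematics*, **308** (2017), 627–644.

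L. Barto [2019]. "Promises Make Finite (Constraint Satisfaction) Problems Infinitary," *Proceedings of the 34th Symposium on Logic in Computer Science* (2019).

A. Blum and R. L. Rivest [1988]. "Training a 3-Node Neural Network is NP-Complete," *Proceedings of the First Workshop on Computational Learning Theory* (1988), 9–18.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth [1989]. "Learnability and the Vapnik-Chervonenkis Dimension," *Journal of the ACM*, **36** (1989), 929–965.

J. Bochnak, M. Coste, and M.-F. Roy [1998]. *Real Algebraic Geometry*, Springer, Berlin (1998).

K. L. Clarkson [1995]. "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, **42** (1995), 488–499.

H. Edelsbrunner, J. O'Rourke, and R. Seidel [1986]. "Constructing Arrangements of Lines and Hyperplanes with Applications," *SIAM Journal on Computing*, **15** (1986), 341–363.

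V. Froese and C. Hertrich [2023]. "Training Neural Networks is NP-Hard in Fixed Dimension," *Advances in Neural Information Processing Systems*, **36** (2023).

V. Froese, C. Hertrich, and R. Niedermeier [2022]. "The Computational Complexity of ReLU Network Training Parameterized by Data Dimensionality," *Journal of Artificial Intelligence Research*, **74** (2022).

P. Giannopoulos, C. Knauer, and G. Rote [2009]. "The Parameterized Complexity of Some Geometric Problems in Unbounded Dimension," *Proceedings of the 4th International Workshop on Parameterized and Exact Computation* (2009).

R. Impagliazzo and R. Paturi [2001]. "On the Complexity of $k$-SAT," *Journal of Computer and System Sciences*, **62** (2001), 367–375.

R. Impagliazzo, R. Paturi, and F. Zane [2001]. "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences*, **63** (2001), 512–530.

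J. S. Judd [1988]. "On the Complexity of Loading Shallow Neural Networks," *Journal of Complexity*, **4** (1988), 177–192.

J. Kari and M. Szabados [2020]. "An Algebraic Geometric Approach to Nivat's Conjecture," *Information and Computation*, **271** (2020).

S. Khot and R. Saket [2011]. "On the Hardness of Learning Intersections of Two Halfspaces," *Journal of Computer and System Sciences*, **77** (2011), 129–141.

J.-H. Lin and J. S. Vitter [1991]. "Complexity Results on Learning by Neural Nets," *Machine Learning*, **6** (1991), 211–230.

N. Megiddo [1984]. "Linear Programming in Linear Time When the Dimension Is Fixed," *Journal of the ACM*, **31** (1984), 114–127.

N. Megiddo [1988]. "On the Complexity of Polyhedral Separability," *Discrete and Computational Geometry*, **3** (1988), 325–337.

S. Moran and A. Yehudayoff [2016]. "Sample Compression Schemes for VC Classes," *Journal of the ACM*, **63** (2016).

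L. J. Stockmeyer and A. R. Meyer [1973]. "Word Problems Requiring Exponential Time: Preliminary Report," *Proceedings of the Fifth Annual Symposium on the Theory of Computing* (1973), 1–9.

V. N. Vapnik and A. Ya. Chervonenkis [1971]. "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, **16** (1971), 264–280.

A. N. Varchenko and I. M. Gel'fand [1987]. "Heaviside Functions of a Configuration of Hyperplanes," *Functional Analysis and Its Applications*, **21** (1987), 255–270.
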